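# AN INVERSE FUNCTION THEOREM WITHOUT UNIFORM BOUNDS FOR UNIFORMLY COMPACTLY LIPSCHITZIAN MAPPINGS

Claude

*Autonomous unpublished manuscript*

Let $f$ be a Lipschitz mapping from an open convex subset $U$ of a Banach space into a Banach space, whose difference quotients in each direction form a relatively compact set. We prove that $f$ is a homeomorphism onto an open set if every operator in its generalised Jacobian over $U$ is invertible. No bound on the inverses is assumed. Examples in Hilbert space show that no modulus of continuity can be guaranteed for $f^{-1}$. They also show that openness can fail if $f$ is only locally compactly Lipschitzian, or if the operators are surjective with one dimensional kernels. We deduce an error bound for B-differentiable, compactly Lipschitzian equations with invertible generalised Jacobian. We also obtain a multiplier rule for uniformly compactly Lipschitzian equality constraints with one degree of freedom, and show that it fails with two.

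## 0. INTRODUCTION

Glover [10] combined the compactly Lipschitzian mappings of Thibault [19] with the generalised Jacobian of Ralph [17], and proposed two nonsmooth forms of Robinson's regularity condition. For an equation $f(x)=0$ the first, (RRC), asks that every $A\in\partial f(a)$ be surjective. The second, (URRC), asks in addition for a constant of surjection independent of $A$. The two agree in finite dimensions, but in general the Jacobian is not norm compact, and metric regularity is obtained in [10] only under (URRC). We ask whether the non-uniform condition is of any use for solving the perturbed equation $f(x)=y$.

A condition on $\partial f(a)$ alone cannot be enough. The mapping of $\ell_2$ which truncates the $k$th coordinate at $\pm2^{-k}$ has $\partial f(0)=\{I\}$ and compact range; see [1, Proposition D.33] and [12, Example 4.1] for smoother examples of non-invertibility. We therefore form the Jacobian over an open set.

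Clarke's inverse function theorem [5] has many infinite dimensional relatives. The closest to our setting are those of Ioffe [13], Fabian and Preiss [9], Glover and Ralph [11] and Páles [15]; see also [4, 8, 14]. In all such results known to us the approximating operators are uniformly regular, by assumption or through a norm compactness condition, and the conclusion is openness at a linear rate.

Theorem 2 below dispenses with uniformity for invertible operators, provided that Thibault's compactness condition holds without a remainder term. It applies to mappings which are nowhere open at a linear rate. The new step is Theorem 1, a counterpart of Smale's theorem [18] that $C^1$ Fredholm mappings are locally proper. Failures of properness at smaller and smaller scales are accumulated, by repeated averaging, in a single operator of the Jacobian. Averaging is a standard way to linearise Lipschitz mappings (see [2]). The passage from closed images to open images follows the theory of normal solvability of Pokhozhaev and Browder (see [3]).

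## 1. MAIN RESULTS

All spaces are real Banach spaces, with no assumption of reflexivity or separability. Our notation follows [6] and [10]. Put
$$q_f(x,t;v)=t^{-1}[f(x+tv)-f(x)].$$

Recall that $f$ is *compactly Lipschitzian* at $a$ if
$$q_f(x,t;v)\in H(v)+r(t,x;v)$$
for $x$ near $a$, $v$ near $0$ and $t\in(0,1]$. Here $H$ has norm compact values, $H(0)=\{0\}$, and $H$ is upper semi-continuous at $0$. The remainder $r$ tends to $0$ as $t\downarrow0$ and $x\to a$, both for fixed $v$ and as $v\to0$. If this holds at every point, $f$ is *locally compactly Lipschitzian*. Ralph's Jacobian is
$$\partial f(a)=\{A\in L(X,Y):\ \lambda Av\le(\lambda f)^\circ(a,v)\ \text{ for all }\lambda\in Y',\ v\in X\}.$$

**DEFINITION:** Let $U\subseteq X$ be nonempty, open and convex, and let $f:U\to Y$ be Lipschitz. Put
$$K_f(v)=\operatorname{cl\,co}\{q_f(x,t;v):\ t>0,\ x\in U,\ x+tv\in U\}.$$
We call $f$ *uniformly compactly Lipschitzian* on $U$ if every $K_f(v)$ is norm compact. The *generalised Jacobian of $f$ over $U$* is
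$$J_f(U)=\{A\in L(X,Y):\ Av\in K_f(v)\ \text{ for all }v\in X\}.$$

By Lebourg's mean value theorem, $J_f(U)$ is given by Ralph's formula with $\sup_{x\in U}(\lambda f)^\circ(x,v)$ on the right. In particular it contains $\partial f(x)$ for every $x\in U$. Bounded linear operators, Lipschitz mappings with finite dimensional range, and the truncation above are all uniformly compactly Lipschitzian.

The first lemma is of a familiar kind (compare [13, 16, 17]).

**LEMMA 1.** *If $f$ is uniformly compactly Lipschitzian on $U$, then $J_f(U)$ is nonempty, convex and compact in the strong operator topology, and $J_f(U)v=K_f(v)$ for every $v$.*

PROOF: The product $\Pi=\prod_{u\in X}K_f(u)$ is compact. Its linear members form a closed convex subset, and they are bounded by the Lipschitz constant of $f$. So this subset is $J_f(U)$. It remains to show that each quotient $q=q_f(x,t;v)$ equals $Av$ for some $A\in J_f(U)$.

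Let $E\ni v$ be a finite dimensional subspace and let $\varepsilon>0$. Convolve $f$ along $E$ with a smooth probability density of small support. This gives a smooth mapping $g$ on a neighbourhood of $[x,x+tv]$ in $x+E$, with $\|q_g(x,t;v)-q\|\le\varepsilon$. The quotients of $g$ are averages of those of $f$. Hence the linear mapping
$$T=\int_0^1 g'(x+stv)\,ds$$
satisfies $Tu\in K_f(u)$ for $u\in E$, and $\|Tv-q\|\le\varepsilon$.

The closed sets $\{T\in\Pi:\ T\text{ is linear on }E,\ \|T(v)-q\|\le\varepsilon\}$ therefore have the finite intersection property. Any common member is the required $A$. □

We say that $f$ is *proper* on a closed set $B$ if every sequence in $B$ whose image converges has a convergent subsequence. In that case $f$ maps closed subsets of $B$ onto closed sets.

**THEOREM 1.** *Let $f$ be uniformly compactly Lipschitzian on $U$, and suppose that every $A\in J_f(U)$ has closed range and finite dimensional kernel. Then each $a\in U$ is the centre of a closed ball on which $f$ is proper.*

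PROOF: Suppose that there is no such ball. Let $V_0\subseteq U$ be an open ball about $a$, and let $g_0=f|_{V_0}$. We construct open balls $V_0\supseteq V_1\supseteq\cdots$ about $a$, Lipschitz mappings $g_k:V_k\to Y$ and nonzero vectors $v_k$ such that, for $k\ge1$ and $u_k=v_k/\|v_k\|$:

- (i) $K_{g_k}(v)\subseteq K_{g_{k-1}}(v)$ for every $v$;
- (ii) $g_k-f$ has relatively compact range on $V_k$;
- (iii) $\|z\|\le\|v_k\|/k$ for every $z\in K_{g_k}(v_k)$;
- (iv) $\|u_k-u_j\|\ge1/2$ for $1\le j<k$.

Suppose that $g=g_{k-1}$ has been constructed, and let $\rho$ be the radius of $V_{k-1}$. For $1\le j<k$ choose $\xi_j\in X'$ with $\|\xi_j\|=\xi_j(u_j)=1$. Since $f$ is not proper on the closed ball of radius $\rho/2$ about $a$, there are $\sigma>0$ and a sequence $(h_n)$ such that
$$\|h_n\|\le\rho/2,\qquad \|h_n-h_m\|\ge\sigma\quad(n\ne m),\qquad (f(a+h_n))\text{ converges}.$$

The mapping $g-f$ has relatively compact range. After passing to a subsequence we may therefore assume that $(g(a+h_n))$ converges, and also that each $(\xi_j(h_n))$ converges. So there are distinct terms $h,h'$ for which $v_k=h'-h$ satisfies
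$$\|g(a+h')-g(a+h)\|<\|v_k\|/k,\qquad |\xi_j(v_k)|\le\|v_k\|/2\quad(j<k).\tag{1}$$
The second inequality gives (iv). For $\|x-a\|<\rho/2$ define
$$G(x)=\int_0^1 g(x+h+sv_k)\,ds.$$

The quotients of $G$ are averages of those of $g$. Moreover
$$G(x)-g(x)=[g(x+h)-g(x)]+\int_0^1[g(x+h+sv_k)-g(x+h)]\,ds$$
belongs to the compact set $K_g(h)+\frac12K_g(v_k)$. Thus (i) and (ii) hold for the restriction of $G$ to any smaller ball about $a$.

The derivative of $G$ at $x$ in the direction $v_k$ is $g(x+h')-g(x+h)$. By (1) and continuity, its norm is less than $\|v_k\|/k$ on some ball $V_k$ about $a$. Then $g_k=G|_{V_k}$ satisfies (iii), and the construction is complete.

By (i) and Lemma 1, the sets $J_{g_k}(V_k)$ form a decreasing sequence of nonempty compact subsets of $J_f(U)$. Let $A$ belong to all of them. By (iii), $\|Au_k\|\le1/k$. Since $A$ has closed range, $d(u_k,\ker A)\to0$. Since $\ker A$ is finite dimensional, $(u_k)$ has a convergent subsequence. This contradicts (iv). □

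The next lemma combines the normal solvability argument with a Fritz John argument of the kind used in [10].

**LEMMA 2.** *Let $f$ be uniformly compactly Lipschitzian on $U$, and let every $A\in J_f(U)$ have dense range. Let $B\subseteq U$ be a closed ball about $a$ such that $f(B)$ is closed and $\|f(x)-f(a)\|\ge2\rho>0$ on the boundary of $B$. Then $f(B)$ contains every $y$ with $\|y-f(a)\|<\rho$.*

PROOF: Suppose that such a $y$ is not in $f(B)$. Apply Ekeland's principle [7] to $\|\cdot-y\|$ on the complete metric space $f(B)$. It gives $m=f(x)$, with $x\in B$ and $\|m-y\|\le\|f(a)-y\|$, which minimises the convex function
$$\varphi(z)=\|z-y\|+\tfrac12\|z-m\|$$
over $f(B)$. As $\|m-f(a)\|<2\rho$, the point $x$ is interior to $B$.

Put $d=\|m-y\|>0$ and
$$\Lambda=\{\lambda\in Y':\ \|\lambda\|\le3/2,\ \lambda(y-m)\le-d/4\}.$$
This set is convex and weak* compact, and does not contain $0$. It contains $\partial\varphi(z)$ whenever $\|z-m\|\le d/12$, because each $\lambda\in\partial\varphi(z)$ satisfies
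$$\lambda(y-m)\le\varphi(y)-\varphi(z)+\tfrac32\|z-m\|\le-d/2+3\|z-m\|.$$

For $\lambda\in\Lambda$, the convex weak* compact set $\lambda J_f(U)\subseteq X'$ does not contain $0$. By separation and Lemma 1 there is $v\in X$ with $\max\lambda K_f(v)<-1$. Since $K_f(v)$ is norm compact, this inequality defines a relatively weak* open subset of $\Lambda$. Hence there are nonzero $v_1,\dots,v_n$ such that
$$\text{each }\lambda\in\Lambda\text{ satisfies }\max\lambda K_f(v_i)<-1\text{ for some }i.\tag{2}$$

Choose $\eta>0$ with $\eta\|v_i\|<1$ for all $i$. Let $D$ be a closed ball about $0$ in the span of the $v_i$. Take its radius $r$ so small that $x+D\subseteq B$ and that the compact set $Z=f(x+D)$ lies within $d/12$ of $m$.

Take affine functions $l_1,\dots,l_N$ supporting $\varphi$ at the points of a finite net in $Z$. If the net is fine enough and $\beta$ is large enough, the function
$$\psi=\beta^{-1}\log\sum_j\exp(\beta l_j)$$
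satisfies $|\psi-\varphi|<\eta r/2$ on $Z$. It is Fréchet differentiable, and its derivatives lie in $\Lambda$ because they are convex combinations of the slopes of the $l_j$.

The function $e\mapsto\psi(f(x+e))+\eta\|e\|$ is less than $\varphi(m)+\eta r/2$ at $0$, and is greater than this number on the boundary of $D$. So it attains its minimum over $D$ at an interior point $e$. Apply (2) to $\lambda=\psi'(f(x+e))$. For small $t>0$,
$$f(x+e+tv_i)-f(x+e)\in tK_f(v_i),$$
so replacing $e$ by $e+tv_i$ changes the function by at most $-t+\eta t\|v_i\|+o(t)<0$. This is a contradiction. □

**THEOREM 2.** *Let $f$ be uniformly compactly Lipschitzian on the open convex set $U$, and suppose that every $A\in J_f(U)$ is invertible. Then $f(U)$ is open and $f$ is a homeomorphism of $U$ onto $f(U)$.*

PROOF: By Lemma 1, $f(x')-f(x)=A(x'-x)$ for some $A\in J_f(U)$. Hence $f$ is injective.

Let $a\in U$. By Theorem 1, $f$ is proper on every sufficiently small closed ball $B$ about $a$. The images of $B$ and of its boundary are then closed, and the latter does not contain $f(a)$. By Lemma 2, $f(B)$ is a neighbourhood of $f(a)$. Thus $f$ is an open mapping. □

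**COROLLARY 1.** *Let $g$ be uniformly compactly Lipschitzian on an open convex set $W\subseteq P\times X$, with values in $Y$ and $g(p_0,x_0)=0$. Suppose that $A(0,\cdot)$ is invertible for every $A\in J_g(W)$. Then, for $p$ near $p_0$, the equation $g(p,x)=0$ has exactly one solution with $(p,x)\in W$, and it depends continuously on $p$.*

PROOF: Apply Theorem 2 to $(p,x)\mapsto(p,g(p,x))$. Its Jacobian over $W$ consists of the invertible operators $(u,v)\mapsto(u,A(u,v))$ with $A\in J_g(W)$. □

**REMARK.** We now show that Theorem 2 is sharp in three respects. Let $(e_k)_{k\ge1}$ be the unit vectors of $\ell_2$. Each example uses a mapping $T:\ell_2\to\ell_2$ with
$$\|q_T(x,t;v)\|_1\le2\|v\|.\tag{3}$$
This and our other estimates on quotients define closed convex sets, so they hold throughout $K_T(v)$. By (3), every $R\in J_T(\ell_2)$ is bounded from $\ell_2$ into $\ell_1$, and hence compact by Schur's theorem. Thus $I-R$ is Fredholm of index zero.

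We shall also use $\delta_k=10^{-k-3}$ and the functions
$$\theta_k(s)=\begin{cases}0,&s\le0,\\ s^2/(4\delta_k),&0\le s\le2\delta_k,\\ s-\delta_k,&s\ge2\delta_k.\end{cases}$$
Each $\theta_k$ is $C^1$, nondecreasing and 1-Lipschitz. Also $s-\delta_k\le\theta_k(s)\le s^+$, and $\sqrt{\theta_k}$ is Lipschitz.

**EXAMPLE 1.** *For any $\omega:(0,\infty)\to(0,\infty)$ there are a mapping $f:\ell_2\to\ell_2$ satisfying the hypotheses of Theorem 2 and positive numbers $r_k\to0$ such that, for every $a$ in a dense $G_\delta$ set,*
$$\|f(a+r_ke_k)-f(a)\|<\omega(r_k)\quad\text{for infinitely many }k.\tag{4}$$

We choose compact nowhere dense sets $C_k\subset\mathbb R$ inductively. Take $d_k\in(0,1]$ so that, for each $j<k$, every real number is within $2^{-k}$ of a number whose distance from $C_j$ is at least $d_k$. Put $r_k=2^{-k}d_k$. Then choose $C_k\subset[0,r_k]$ of positive Lebesgue measure $|C_k|$, and $c_k\in(0,1)$, with $r_k-c_k|C_k|<\omega(r_k)$.

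Let $\eta_1=1$ and $\eta_k(x)=\min\{1,\min_{j<k}d(x_j,C_j)/d_k\}$. Define $f=I-T$, where
$$T_k(x)=c_k\,\eta_k(x)\,\big|C_k\cap(-\infty,x_k]\big|.$$

Almost everywhere on a line with direction $v$, the derivative of $T_k$ is $c_k\eta_k(x)1_{C_k}(x_k)v_k$ plus a term of modulus at most $2^{-k}\|v\|$. The first term is nonzero for at most one $k$, so (3) holds. Each quotient $q$ satisfies $|q_k|\le|v_k|+2^{-k}\|v\|$, so $K_T(v)$ is compact. If $v_k$ is the first nonzero coordinate of $v$, then $|q_k|\le c_k|v_k|$. Therefore $I-R$ is injective, and hence invertible, for every $R\in J_T(\ell_2)$.

Given $x\in\ell_2$ and $k$, choose $a$ with $a_j=0$ for $j\ge k$, and with $|a_j-x_j|\le2^{-k}$ and $d(a_j,C_j)\ge d_k$ for $j<k$. Then
$$f(a+r_ke_k)-f(a)=(r_k-c_k|C_k|)e_k,$$
and $a\to x$ as $k\to\infty$. So, for each $n$, the points satisfying the inequality in (4) for some $k\ge n$ form a dense open set. Baire's theorem gives (4). □

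With $\omega(r)=r^2$, Lemma 1 shows that the inverses of the members of $J_f(V)$ are unbounded for every open ball $V$.

**EXAMPLE 2.** *There is a Lipschitz, locally compactly Lipschitzian $f:\ell_2\to\ell_2$ which is not open, although every member of $J_f(\ell_2)$ is invertible.*

Let $N(x)=(\theta_k(x_k))_k$ and $\phi_k(z)=(z_k-\|z-z_ke_k\|)^+$. Define $f=I-T$, where
$$T_k(x)=(1-2^{-k})\,\phi_k(N(x)).$$
At each point at most one $T_k$ is nonzero. On a line with direction $v\ne0$, the derivative of $\phi_k\circ N$ is bounded by
$$p_k(v)=|v_k|+\|v-v_ke_k\|,$$
and it vanishes almost everywhere on the zero set of $T_k$. Hence
$$\sum_k\frac{|q_k|}{(1-2^{-k})\,p_k(v)}\le1\qquad(q\in K_T(v)).\tag{5}$$

Since $p_k(v)\le\sqrt2\|v\|$, this gives (3). If $v\in K_T(v)$, then $v\in\ell_1$ and $p_k(v)\le\|v\|_1$, so the sum in (5) with $q=v$ exceeds $1$. Thus $v\notin K_T(v)$. It follows that $f$ is injective and that all members of $J_f(\ell_2)$ are invertible. However $f(e_k)\to0=f(0)$, so the image of the open unit ball is not a neighbourhood of $0$.

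It remains to check Thibault's condition at each $a$. If $N(a)\ne0$, only finitely many $T_k$ are nonzero near $a$, because $\phi_k(z)>0$ forces $z_k>\|z\|/\sqrt2$. Then $T$ has finite dimensional range near $a$, and the condition holds. If $N(a)=0$, then $\theta_k'(a_k)=0$ for all $k$. Dominated convergence gives $q_N(x,t;v)\to0$, and hence $q_T(x,t;v)\to0$, as $x\to a$ and $t\downarrow0$. The condition then holds with $H(v)=\{v\}$. □

**EXAMPLE 3.** *There is a uniformly compactly Lipschitzian $f:X=\mathbb R\times\ell_2\to\ell_2$ which is not open, although every member of $J_f(X)$ is surjective with one dimensional kernel. More precisely, $f(0,0)=0$ and, with $y=(2^{-k})_k$,*
$$f(t,x)\ne\sigma y\qquad\text{whenever }\sigma>0,\ |t|\le1,\ \|x\|\le1/20.\tag{6}$$

Let $s_k=10^{-k}$. For $s\ge0$ let $\Gamma(s)$ be the vector whose $k$th coordinate is the length of $[0,s]\cap[s_{k+1},s_k]$. With $w=(\delta_k)_k$, put
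$$\tau(x)=\tfrac54\sup_k\theta_k(x_k+x_{k+1}),\qquad T=\Gamma\circ\tau,\qquad f(t,x)=x-T(x)+tw.$$
The curve $\Gamma$ is coordinatewise nondecreasing and 1-Lipschitz into $\ell_1$. So each $q\in K_T(v)$ satisfies
$$\|q\|_1\le\tfrac54\sup_k|v_k+v_{k+1}|,\qquad\text{and } q\ge0\text{ if }v\ge0.\tag{7}$$
In particular (3) holds.

*Compactness.* At most two terms of the supremum defining $\tau$ involve $x_j$. Hence $\sqrt\tau$ is nondecreasing and Lipschitz in the direction $e_j$, with some constant $M_j$. The difference quotients of the curve $s\mapsto\Gamma(s^2)$, $s\ge0$, lie in the compact set
$$Q=\operatorname{cl\,co}\big(\{0\}\cup\{2\sqrt{s_k}\,e_k:\ k\ge1\}\big).$$
So $K_T(e_j)\subseteq M_jQ$. A quotient in the direction $v+v'$ is a sum of quotients in the directions $v$ and $v'$. Therefore $K_T(v)$ is compact for finitely supported $v$, and by (3) for all $v$.

*Surjectivity.* Each $A\in J_f(X)$ has the form $A(t,v)=v-Rv+tw$ with $R\in J_T(\ell_2)$, so it is Fredholm of index one. Suppose that a nonzero $\lambda\in\ell_2$ annihilates its range. Then $\lambda R=\lambda$ and $\lambda(w)=0$. As all coordinates of $w$ are positive, $\lambda$ has a largest coordinate $\lambda_i>0$ and a smallest coordinate $\lambda_j<0$.

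By (7), the vectors $p=Re_i$ and $q=Re_j$ are nonnegative, with sums at most $5/4$. From $\lambda(p)=\lambda_i$ and $\lambda(q)=\lambda_j$ we obtain
$$\sum_{\lambda_k>0}p_k\ge1,\qquad\sum_{\lambda_k<0}q_k\ge1.$$
Consequently $\sum_{\lambda_k<0}p_k\le1/4$ and $\sum_{\lambda_k>0}q_k\le1/4$, so that $\|p-q\|_1\ge3/2$. But (7) with $v=e_i-e_j$ gives $\|p-q\|_1\le5/4$. Thus $A$ is surjective, and its kernel has dimension one.

*Proof of (6).* Suppose that $f(t,x)=\sigma y$ with $\sigma,t,x$ as in (6), and put $s=\tau(x)$. Then $s\le2\|x\|\le s_1$. Since $x=\sigma y+\Gamma(s)-tw$, for every $k$ we have
$$s\ge\tfrac54\big(\sigma2^{-k}+\Gamma_k(s)+\Gamma_{k+1}(s)-3\delta_k\big).$$
If $s=0$, the right side is positive for large $k$, which is impossible. Otherwise choose $k$ with $s_{k+1}<s\le s_k$. Then $\Gamma_k(s)+\Gamma_{k+1}(s)=s-s_{k+2}\ge0.9s$ and $3\delta_k\le0.03s$. The right side is at least $\frac54(0.87)s>s$, which is again impossible. □

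## 2. APPLICATION TO OPTIMISATION

We consider the equality constrained problem

$$\text{(P)}\qquad\text{Minimise } h(x)\quad\text{subject to } f(x)=0.$$

The constraint cone is $\{0\}$, so the multiplier rules of [10], which require a cone with interior, do not apply.

In [10] the constraint system is called *metrically regular* at a feasible point $a$ if $d(x,f^{-1}(0))\le\gamma\|f(x)\|$ near $a$ for some $\gamma$. This property is now usually called metric subregularity. It is obtained there using (URRC) and strong upper semi-continuity of $\partial f$. Example 1 shows that the hypotheses of Theorem 2 do not imply it.

For positively homogeneous mappings, however, continuity of the inverse at $0$ gives a linear estimate. This leads to a result which uses only Thibault's original condition and the Jacobian at one point. Recall that $f$ is *B-differentiable* at $a$ if the directional derivatives $f'(a,v)$ exist and $f(a+v)=f(a)+f'(a,v)+o(\|v\|)$.

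**THEOREM 3.** *Let $f$ be Lipschitz near $a$, and compactly Lipschitzian and directionally differentiable at $a$. Suppose that every $A\in\partial f(a)$ is invertible. Then $f'(a,\cdot)$ is a homeomorphism of $X$ onto $Y$. If $f$ is also B-differentiable at $a$, there is $\gamma>0$ such that*
$$\|x-a\|\le\gamma\|f(x)-f(a)\|\quad\text{for all }x\text{ near }a.$$

PROOF: The mapping $F=f'(a,\cdot)$ is Lipschitz and positively homogeneous, and
$$q_F(u,s;v)=\lim_{t\downarrow0}q_f(a+tu,ts;v).$$
For small $v$ this limit lies in the compact set $H(v)$ of Thibault's definition. By Mazur's theorem and scaling, $F$ is uniformly compactly Lipschitzian on $X$. The same formula gives $\lambda q_F(u,s;v)\le(\lambda f)^\circ(a,v)$ for all $\lambda\in Y'$. Hence $J_F(X)\subseteq\partial f(a)$.

By Theorem 2, $F$ is a homeomorphism onto an open set. This set is a cone containing $0$, so it is $Y$. Since $F^{-1}$ is positively homogeneous and continuous at $0$, there is $c>0$ with $\|F(v)\|\ge c\|v\|$ for all $v$. Under B-differentiability the stated estimate follows with $\gamma=2/c$. □

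**REMARK.** B-differentiability cannot be omitted from the last assertion. The mapping of Example 2 has $\partial f(0)=\{I\}$ and $f'(0,\cdot)=I$, but $f(se_k)\to0$ as $k\to\infty$ for every $s>0$. Nor can Thibault's condition be omitted. If $N$ is replaced by the identity in that example, $f$ becomes positively homogeneous, hence B-differentiable at $0$, while (5) and the failure of the estimate persist.

For Lipschitz $h:U\to\mathbb R$, the set $J_h(U)$ is the weak* closed convex hull of the Clarke subgradients of $h$ on $U$. The next result gives an exact multiplier equation in terms of Jacobians over $U$. The neighbourhood $U$ may be taken as small as we please, but we do not assert that the operator obtained belongs to $\partial f(a)$.

**THEOREM 4.** *Let $a$ be a local solution of (P), and let $U$ be an open convex neighbourhood of $a$ on which $h$ is Lipschitz and $f$ is uniformly compactly Lipschitzian. Suppose that every $A\in J_f(U)$ is surjective with one dimensional kernel. Then there are $\xi\in J_h(U)$, $A\in J_f(U)$ and $\lambda\in Y'$ such that $\xi+\lambda A=0$.*

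PROOF: The mapping $\Phi=(f,h)$ is uniformly compactly Lipschitzian, and $J_\Phi(U)\subseteq J_f(U)\times J_h(U)$. It is not open, because near $a$ it omits the values $(0,h(a)-\varepsilon)$ with $\varepsilon>0$. By Theorem 2, some $(A,\xi)\in J_\Phi(U)$ is not invertible. As $A$ is surjective with one dimensional kernel, $\xi$ must vanish on $\ker A$. By the open mapping theorem, $\xi=-\lambda A$ for some $\lambda\in Y'$. □

**EXAMPLE 4.** *With two dimensional kernels even the Fritz John form of Theorem 4 fails, for a linear objective on a Hilbert space.*

Take $f$ and $y$ from Example 3, and minimise $-\sigma$ over $(\sigma,t,x)$ subject to $f(t,x)-\sigma y=0$. By (6) the origin is a local solution. The Jacobian of the constraint over the whole space consists of the operators
$$(\sigma,t,v)\mapsto A(t,v)-\sigma y,\qquad A\in J_f(\mathbb R\times\ell_2),$$
each of which is surjective with two dimensional kernel. Suppose that $\mu\in\mathbb R$ and $\lambda\in\ell_2$ satisfy
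$$-\mu\sigma+\lambda\big(A(t,v)-\sigma y\big)=0\quad\text{for all }(\sigma,t,v).$$
Then $\lambda A=0$, so $\lambda=0$, and hence $\mu=0$. □

**CONCLUSION.** For a uniformly compactly Lipschitzian mapping, Robinson's condition on the Jacobian over an open convex set yields openness without any uniform constant, provided that the operators are also injective. Finite dimensional kernels still give local properness, but a kernel of dimension one can destroy openness, and a kernel of dimension two can destroy the multiplier rule. Even in the invertible case no rate can be guaranteed, and the remainder in Thibault's definition cannot be admitted.
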